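# PEARCEY UNIVERSALITY IN TOTAL VARIATION ON ALMOST MACROSCOPIC WINDOWS FOR THE GUE WITH A SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=H_0+V$, where $V$ is an $N\times N$ GUE matrix and the Hermitian source $H_0$ is tuned so that a gap in the density of states closes. Suppose that the eigenvalues of $H_0$ stay a fixed distance away from the point that generates the cusp. We prove that, after unfolding, the eigenvalues in a window of about $2n$ levels around the cusp are within total variation distance $C(n/N)^{1/4}\log^5n+e^{-n/2}$ of the unfolded Pearcey process, for $n_0\le n\le cN$. Universality therefore holds for all statistics of $o(N/\log^{20}N)$ levels at once. Without unfolding we locate its breakdown up to logarithms. It occurs at $N^{1/5}$ levels if the fifth inverse moment of the source stays away from zero, and at $N^{1/2}$ levels for the source $\pm1$. The unfolded result extends to independent random sources with the same separation and a concentrated resolvent trace.

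## I. INTRODUCTION

The Hamiltonian studied here is $H=H_0+V$, with a Hermitian source $H_0$ and a matrix $V$ from the Gaussian unitary ensemble. Brézin and Hikami [1] discovered that when two bands of the spectrum of $H$ touch, the correlations on the scale $N^{-3/4}$ are given by a kernel built from Pearcey integrals, whatever the details of $H_0$.

This limit was analyzed rigorously for sources with two eigenvalues in [2–4], and for general sources by Capitaine and Péché [5] and by Neuschel and Venker [6]. Cusp universality was proved for Wigner-type matrices in [7,8], and for correlated matrices by Erdős, Henheik and Riabov [9]. These theorems concern windows that contain a bounded number of levels on average.

On larger windows around a cusp, Riabov [10] proved a central limit theorem for smooth linear statistics, which do not resolve individual levels. For classical ensembles with Hermitian kernels, and without a cusp, level counts in growing windows were compared with those of the limit process in [11,12].

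In this paper we ask how many levels can be described *jointly* by the Pearcey process. We measure the error in total variation between the laws of the whole configurations. A small distance means that the two sets of points can be coupled so as to coincide with high probability.

Consider a source in the critical regime whose eigenvalues stay away from the point $a_*$ that generates the cusp (Sec. II). Our answers are as follows.

- After both spectra are unfolded by their mean counting functions, $o(N/\log^{20}N)$ levels are jointly Pearcey (Theorem 1). There are only $N$ levels, so this range is optimal up to the power of the logarithm.
- With the linear scaling of [1], the number of such levels is $N^{1/5}$ when the fifth inverse moment of the source about $a_*$ stays away from zero, and $N^{1/2}$ for the source $\pm1$. Both thresholds are sharp up to logarithms (Theorem 2 and its corollary).
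- The unfolded result extends to random sources with a concentrated resolvent trace (Theorem 3). This covers $N^{1-\epsilon}$ levels when a GUE component of fixed size is added to an ensemble of [9].

Unlike [7–9], we need a GUE component. Some regularity is unavoidable, since convergence in total variation is impossible for discrete matrix entries.

The main difficulty is that the kernels are not Hermitian, so the usual comparison inequalities for determinantal processes do not apply. We regard the probability of an event as an analytic function of the exponent in the contour integral. For complex exponents we bound it by a power of $n$. For exponents that come from a real source it is at most one. Bernstein's inequality then bounds its derivatives with only a logarithmic loss.

This use of a trivial bound at the physical values of a parameter is inspired by the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [13]. The real exponents that we use are those of the Pearcey process with inliers [14].

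## II. A GAUSSIAN MATRIX IN AN EXTERNAL SOURCE

The matrix $V$ has density proportional to $e^{-\frac N2\mathrm{Tr}V^2}$. Let $a_1,\dots,a_N$ be the eigenvalues of $H_0$ and $\nu$ their empirical measure. Choose $a_*\notin\operatorname{supp}\nu$ with
$$\int(a-a_*)^{-3}d\nu(a)=0. \tag{2.1}$$
There is exactly one such point between any two consecutive distinct eigenvalues. Put
$$\sigma^4=N\!\int\!\frac{d\nu(a)}{(a-a_*)^4},\quad p_k=\frac N{\sigma^k}\!\int\!\frac{d\nu(a)}{(a-a_*)^k},\quad \beta=\frac1{\sigma\operatorname{dist}(a_*,\operatorname{supp}\nu)},\quad \tau=\frac N{\sigma^2}-p_2. \tag{2.2}$$
Then $p_3=0$, $p_4=1$, and $|p_k|\le\beta^{k-4}$ for $k\ge4$. An energy $\lambda$ is measured by
$$x=N(\lambda-a_*)/\sigma+p_1.$$

The gap closes exactly when $\tau=0$. We fix $\tau_0$ and work in the critical regime $|\tau|\le\tau_0$. For the source $\pm1$ with equal multiplicities, $a_*=\tau=0$ and $x=N^{3/4}\lambda$.

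We call a sequence of sources *separated* if $\operatorname{dist}(a_*,\operatorname{supp}\nu)\ge c_0$ for a fixed $c_0>0$. In that case $\sigma^4\le N/c_0^4$. For large $N$ we also have $\sigma^2p_2=N-\tau\sigma^2\ge N/2$, so $\sigma^4\ge N/4$ by Cauchy–Schwarz. Hence
$$\sigma\asymp N^{1/4},\qquad \beta=O(N^{-1/4}). \tag{2.3}$$

### A. The kernel

We use the following formula [1,15]. If $G$ has density proportional to $e^{-\mathrm{Tr}G^2/2}$, the eigenvalues of $\operatorname{diag}(a_j)+\sqrt t\,G$ are determinantal with kernel
$$\frac1{(2\pi i)^2t}\oint du\int dv\;\frac{e^{[(v-\lambda')^2-(u-\lambda)^2]/2t}}{v-u}\prod_j\frac{v-a_j}{u-a_j}. \tag{2.4}$$
Here $v$ runs upward on a vertical line, and $u$ runs counterclockwise on loops that surround the $a_j$ and avoid the line.

For an exponent $S$ define
$$K_S(x,y)=\frac1{(2\pi i)^2}\int_\Sigma du\int_{i\mathbb R}dv\;\frac{e^{S(v)-S(u)+xu-yv}}{v-u}. \tag{2.5}$$
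The contour $\Sigma$ has a branch from $\infty e^{i\pi/6}$ to $\infty e^{-i\pi/6}$ and a branch from $\infty e^{-5i\pi/6}$ to $\infty e^{5i\pi/6}$. Each follows its two rays for $|u|\ge1$ and a vertical chord for $|u|\le1$. The *Pearcey process* is the determinantal process with kernel $K_{S_0}$, where
$$S_0(u)=\tau u^2/2-u^4/4 .$$

Write
$$g_b(u)=\log(1-bu)+bu+\tfrac12(bu)^2+\tfrac13(bu)^3=-\sum_{k\ge4}\frac{(bu)^k}k,$$
the series being valid for $|bu|<1$. Formula (2.4) has the following consequence.

**(R)** *Let $b_j$ be finitely many nonzero real numbers with $\sum b_j^3=0$ and $1/t:=\tau+\sum b_j^2>0$. Let $S=\tau u^2/2+\sum g_{b_j}$. Then $K_S$ is a correlation kernel of the points $\lambda_i/t+\sum b_j$, where the $\lambda_i$ are the eigenvalues of $\operatorname{diag}(1/b_j)+\sqrt t\,G$.*

Indeed, with $x=\lambda/t+\sum b_j$,
$$(u-\lambda)^2/2t+\sum_j\log(1-b_ju)=\lambda^2/2t+S(u)-xu.$$
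The term $\lambda^2/2t$ only conjugates the kernel, and the Gaussian factor allows the loops to be opened into $\Sigma$.

Apply (R) to $\sigma(H-a_*)$, for which $b_j=1/(\sigma(a_j-a_*))$ and $t=\sigma^2/N$. In the variable $x$, the eigenvalues of $H$ then have kernel $K_S$ with
$$S=\frac{\tau u^2}2+\sum_jg_{b_j}=S_0+h,\qquad h(u)=-\sum_{k\ge5}\frac{p_ku^k}k\quad(|u|<1/\beta). \tag{2.6}$$

### B. Unfolding

Let $\rho_N$ be the density of the free convolution of $\nu$ with the semicircle law. Its Stieltjes transform solves Pastur's equation $\mathcal G(\lambda)=\int(\lambda-a-\mathcal G(\lambda))^{-1}d\nu(a)$ [16]. The mean counting function is
$$\Theta_N(x)=N\int_{-\infty}^{\lambda}\rho_N-N\nu((-\infty,a_*)).$$

If the equation $\lambda=z+\int(z-a)^{-1}d\nu(a)$ has a root with $\operatorname{Im}z>0$, that root is $\lambda-\mathcal G(\lambda+i0)$, and $\rho_N(\lambda)=\operatorname{Im}z/\pi$ [17]. With $z=a_*+u/\sigma$, the equation reads $S'(u)=x$.

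For $\operatorname{Im}\lambda>0$ and $z=\lambda-\mathcal G(\lambda)$, differentiation and comparison at infinity give
$$\int\log(\lambda-\lambda')\rho_N(\lambda')\,d\lambda'=\int\log(z-a)\,d\nu(a)+\tfrac12(z-\lambda)^2 .$$
Taking imaginary parts on the real axis, we obtain
$$\Theta_N(x)=-\frac1\pi\operatorname{Im}[S(u)-xu]\qquad\text{whenever } S'(u)=x,\ \operatorname{Im}u>0. \tag{2.7}$$

Define $\Theta_0$ by (2.7) with $S_0$ in place of $S$, and set $\Theta_0=0$ where there is no such root. For $\tau=0$ it equals $\kappa\,x|x|^{1/3}$, with $\kappa=3\sqrt3/(8\pi)$.

A counting function may be flat at the centre of the window, so we modify it on a bounded number of levels. Let $s_0=s_0(\tau_0)$ be the constant chosen in Sec. III. The *unfolding* $\vartheta_N$ equals $\Theta_N$ outside the interval $\{|\Theta_N|\le s_0\}$. On that interval it is the affine function with the same end values. We obtain $\vartheta_0$ from $\Theta_0$ in the same way.

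We shall estimate two total variation distances between laws of point configurations.

- $d_n$ compares the eigenvalues unfolded by $\vartheta_N$ with the Pearcey points unfolded by $\vartheta_0$, both restricted to $[-n,n]$.
- $d_n^{\rm lin}$ compares the eigenvalues in the variable $x$ with the Pearcey points, both restricted to $[-L_n,L_n]$, where $\Theta_0(L_n)=n$.

## III. COMPLEX EXPONENTS NEAR THE CRITICAL POINT

### A. Complex determinantal measures

Let $K$ be a bounded kernel on a bounded interval $\Lambda$. For a bounded measurable function $F$ of finite configurations, set
$$\mu_K(F)=\sum_{k\ge0}\frac1{k!}\int_{\Lambda^k}\ \sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}F(\{s_j\}_{j\in J})\ \det[K(s_i,s_j)]_{i,j\le k}\,ds. \tag{3.1}$$
The series converges absolutely by Hadamard's inequality. If $K$ is the kernel of a point process, Möbius inversion gives $\mu_K(F)=\mathbb EF$.

We call a kernel piecewise continuous if it is uniformly continuous on $I\times J$ for all intervals $I,J$ of some finite partition of $\Lambda$. The trace norm is denoted by $\|\cdot\|_1$.

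**Lemma 1.** *Let $K$ and $\Pi$ be piecewise continuous, with $\Pi$ Hermitian and $0\le\Pi\le1$. If $|F|\le1$, then*
$$|\mu_K(F)|\le\exp(4\|K-\Pi\|_1).$$

The proof is in Appendix A. From now on $\Pi(s,t)=\sin\pi(s-t)/(\pi(s-t))$ on $\Lambda=[-n,n]$.

### B. A family of unfolded kernels

We choose constants in the following order: $\eta$ small, then $\delta$ small and $s_0$ large, then $R_0$ large, then $n_0$ large. These constants, and $c,C$, depend only on $\tau_0$.

Let $n\ge n_0$ and $R=R_0n^{1/4}$. Let $\Omega$ be the union of the discs $|s-t|<\eta|t|$ over real $t$ with $s_0\le|t|\le n$. It has two convex components.

The parameter set $\mathcal P$ consists of the triples $(\tau,g,\omega)$ such that

- $\tau\in\mathbb C$ and $|\tau|<\tau_0+2$;
- $g$ is analytic in $|u|<3R$ and $\|g\|:=\sup|g(u)/u^4|<\delta$;
- $\omega$ is analytic in $\Omega$ and $\|\omega\|:=\sup|\omega|<1$.

It is open in a complex Banach space. For a point of $\mathcal P$ put $S=S_0+g$. Let $K^R$ be the kernel (2.5) with both contours cut off at modulus $R$.

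For $(s_0/\kappa)^{1/4}\le\ell\le2n^{1/4}$, call $\{|x\mp\ell^3|<2\eta\ell^3\}$ the *discs of scale $\ell$*. On these discs $S'(u)=x$ has simple roots $u_+(x)$ and $u_-(x)$, in the upper and lower half-planes, which are close to the nonreal roots of $-u^3=\pm\ell^3$ (Appendix B). Put
$$f_\pm(x)=S(u_\pm)-xu_\pm,\qquad \theta_S=\frac{f_--f_+}{2\pi i},\qquad \varphi=\frac{f_++f_-}2 .$$

The $f_\pm$ are critical values. A small change $k$ of the exponent therefore gives
$$\theta_{S+k}(x)-\theta_S(x)=\frac1{2\pi i}\int_0^1\big[k(u_-^\epsilon)-k(u_+^\epsilon)\big]\,d\epsilon, \tag{3.2}$$
where $u_\pm^\epsilon$ are the roots for $S+\epsilon k$. In particular
$$\theta_S(x)=\pm\kappa(\pm x)^{4/3}(1+O(\delta')),\qquad \delta'=\delta+s_0^{-1/2}.$$

Let $Y_*(s)=\pm(\pm s/\kappa)^{3/4}$ for $\pm\operatorname{Re}s>0$. For $s\in\Omega$, Rouché's theorem gives a unique solution $Y(s)$ near $Y_*(s)$ of
$$\theta_S(Y(s))=s+\omega(s). \tag{3.3}$$
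It is analytic in $s$ and in the parameters, and
$$Y=Y_*\,(1+O(\delta')),\qquad Y'=Y_*'\,(1+O(\delta'/\eta)). \tag{3.4}$$
The second estimate follows from Cauchy's formula and holds on the discs $|s-t|<\eta|t|/2$.

We use this $Y$ on $s_0\le|s|\le n$. On $[-s_0,s_0]$ we take instead the affine function with the same end values, and there we set $\varphi(Y(s))=0$. The unfolded kernel is
$$\widetilde K(s,t)=e^{\varphi(Y(s))-\varphi(Y(t))}\,K^R(Y(s),Y(t))\sqrt{Y'(s)}\sqrt{Y'(t)}. \tag{3.5}$$

**Lemma 2.** *Uniformly on $\mathcal P$, $\ \|\widetilde K-\Pi\|_1\le C\log n$.*

This is proved in Appendices B and C. The role of (3.3) is to keep the phase of the kernel real, up to a bounded term, even when $g$ is complex.

### C. Real exponents

Call $S$ *admissible* if $\tau$ is real and
$$S=\frac{\tau u^2}2-\frac{\gamma u^4}4+\sum_jg_{b_j},\qquad \gamma\ge0,\quad \gamma+\sum_jb_j^4\ge1,\quad |b_j|\le\frac1{6R}, \tag{3.6}$$
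with finitely many real $b_j$.

**Lemma 3.** *Let $(\tau,g,\omega)\in\mathcal P$ with $S=S_0+g$ admissible. Then $K_S$ defines, through (3.1), a point process $X_S$. Replacing $K^R$ by $K_S$ in (3.5) changes $\widetilde K$ by at most $e^{-n}$ in trace norm.*

The proof is in Appendix D.

Fix a measurable function $F$ of configurations in $[-n,n]$ with $0\le F\le1$, and put
$$\Phi(\tau,g,\omega)=\mu_{\widetilde K}(F).$$
All bounds below are uniform in $F$.

**Proposition 4.** *The function $\Phi$ is analytic on $\mathcal P$, and $|\Phi|\le e^d$ for an integer $d$ with $1\le d\le C\log n$. If $S$ is admissible and $\omega$ is real on the real axis, then*
$$\big|\Phi-\mathbb EF\big(Y^{-1}(X_S)\big)\big|\le e^{-2n/3}. \tag{3.7}$$
*In particular $|\Phi|\le2$ at such points.*

*Proof.* Take $d$ at least four times the bound of Lemma 2. Lemma 1 then gives $|\Phi|\le e^d$.

On a complex line in $\mathcal P$ the kernel is analytic and locally bounded, so (3.1) converges locally uniformly. A bounded function that is analytic on complex lines is analytic.

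For real data $Y$ is real and increasing. Let $\widetilde K+E$ be (3.5) with $K_S$ in place of $K^R$. It is a kernel of $Y^{-1}(X_S)$. By Lemmas 1–3, the entire function $z\mapsto\mu_{\widetilde K+zE}(F)$ is bounded by $e^{d+4}$ on $|z|\le e^n$. By Schwarz's lemma, its values at $0$ and $1$ differ by at most $2e^{d+4-n}\le e^{-2n/3}$. ∎

## IV. UNIVERSALITY IN TOTAL VARIATION

**Theorem 1.** *For each $\tau_0$ there are $s_0,n_0,c,C>0$ with the following property. Let $H_0$ be any Hermitian matrix and let $a_*$ satisfy (2.1). If $|\tau|\le\tau_0$, $n\ge n_0$ and $\beta n^{1/4}\le c$, then*
$$d_n\le C\big(|p_5|\,n^{1/4}\log^5n+\beta^2n^{1/2}\log^6n\big)+e^{-n/2}. \tag{4.1}$$

For separated sources and $n_0\le n\le cN$, (2.3) and the trivial bound $d_n\le1$ give
$$d_n\le C(n/N)^{1/4}\log^5n+e^{-n/2}, \tag{4.2}$$
where the constants now also depend on $c_0$. Thus $d_n\to0$ when $n\to\infty$ and $n=o(N/\log^{20}N)$. If the source is also symmetric about $a_*$, then $p_5=0$ and $n=o(N/\log^{12}N)$ suffices.

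The two bounds of Proposition 4 are combined through a classical inequality.

**Lemma 5.** *Let $f(z)=\sum c_kz^k$ be analytic in $|z|<1$, with $|f|\le e^d$ there and $|f|\le2$ on $(-1,1)$. Then $|c_k|\le3(e^3d/k)^k$ for $1\le k\le d$.*

*Proof.* Let $T$ be the Taylor polynomial of degree $d$. On $|z|\le e^{-2}$ we have $|f-T|\le e^d\sum_{j>d}e^{-2j}\le1$. So $|T|\le3$ on $[-e^{-2},e^{-2}]$.

With $w=e^2z$, Bernstein's inequality for the growth of a polynomial off an interval gives
$$|T(z)|\le3\big(|w|+\sqrt{|w|^2+1}\big)^d\le3e^{d|w|}.$$
Apply Cauchy's estimate on $|z|=k/(e^2d)$. ∎

*Proof of Theorem 1.* Write $\Phi(g)=\Phi(\tau,g,0)$. Take $c$ so small that $\beta\le1/(6R)$ and $2\beta R<\delta/2$.

*Step 1: a path of admissible exponents.* For $0\le\xi\le1$ put
$$h_\xi(u)=-\sum_{k\ge5}\frac{p_k\xi^ku^k}k,\qquad\text{so that}\qquad S_0+h_\xi=\frac{\tau u^2}2-\frac{(1-\xi^4)u^4}4+\sum_jg_{\xi b_j}.$$
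These exponents are admissible, and $\|h_\xi\|\le2\beta R<\delta/2$.

By (2.7), the map $Y$ is $\vartheta_N^{-1}$ at $\xi=1$ and $\vartheta_0^{-1}$ at $\xi=0$. Hence (3.7) gives
$$d_n\le\sup_F|\Phi(h_1)-\Phi(h_0)|+2e^{-2n/3}. \tag{4.3}$$
Let $D_k=D_k(\xi)$ be the derivative of $\Phi$ at $h_\xi$ in the direction $u^k$. The series for $\partial_\xi h_\xi$ converges in norm, so
$$\frac d{d\xi}\Phi(h_\xi)=-\sum_{k\ge5}p_k\xi^{k-1}D_k. \tag{4.4}$$

*Step 2: the derivatives.* We claim that
$$|D_k|\le\frac1n\big(Cn^{1/4}\log n\big)^k\qquad(k\ge5). \tag{4.5}$$

For $k>d$, Cauchy's estimate gives $|D_k|\le(2/\delta)e^d(3R)^{k-4}$. This suffices, because $e^d\le e^k$ and $R^4\ge n$.

For $k\le d$ we add to the exponent $M$ copies of one term $g_b$. Let $m=\lceil n\rceil$ and $r=1/(6Rk)$. For complex $|b|<r$ and $0\le M\le km$,
$$\|Mg_b\|\le M|b|^4/2\le(6R_0)^{-4}<\delta/2 .$$
So $b\mapsto\Phi(h_\xi+Mg_b)$ is analytic in $|b|<r$ and bounded by $e^d$. Let $c_k(M)$ be its coefficient of $b^k$.

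When $M$ is an integer and $b$ is real, the exponent is admissible and $|\Phi|\le2$. Lemma 5 therefore gives
$$|c_k(M)|\le3\Big(\frac{e^3d}{kr}\Big)^k=3(6e^3dR)^k,\qquad M=0,1,\dots,km. \tag{4.6}$$

Expand $\Phi$ at $h_\xi$ in homogeneous polynomials and use $g_b=O(b^4)$. This shows that $c_k(M)$ is a polynomial in $M$ of degree at most $k/4$, with $c_k(0)=0$ and $c_k'(0)=-D_k/k$. Interpolation at $0,m,\dots,km$ gives
$$c_k'(0)=\frac1m\sum_{j=1}^k\frac{(-1)^{j-1}}j\binom kj\,c_k(jm).$$
With (4.6) we get $|D_k|\le3k(12e^3dR)^k/m$, which proves (4.5).

*Step 3: summation.* We may assume that $\beta n^{1/4}\log n$ is smaller than a fixed small constant, since otherwise (4.1) is trivial. Insert (4.5) and $|p_k|\le\beta^{k-4}$ in (4.4).

The term $k=5$ is at most $C|p_5|n^{1/4}\log^5n$. The other terms are dominated by a geometric series with sum at most $C\beta^2n^{1/2}\log^6n$. Integrate over $\xi$ and use (4.3). ∎

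The factor $1/n$ in (4.5) is what the unfolding gains. It allows of order $n$ eigenvalues to be added to the source, at the scale $R$, without leaving $\mathcal P$.

## V. RANGE OF THE LINEAR SCALING

We now return to the scaling of [1]. Two more consequences of Lemma 5 are needed.

Let $\tau,\tau'$ be real and of modulus at most $\tau_0+1$. Let $S_0+g$ be admissible with $\|g\|<\delta$, and let $\omega$ be real on the real axis with $\|\omega\|\le1/2$. Then
$$|\Phi(\tau,g,\omega)-\Phi(\tau,g,0)|\le C\|\omega\|\log n, \tag{5.1}$$
$$|\Phi(\tau,0,0)-\Phi(\tau',0,0)|\le C|\tau-\tau'|\log n. \tag{5.2}$$
For (5.1), apply Lemma 5 with $k=1$ to $z\mapsto\Phi\big(\tau,g,(\epsilon+\frac z{2\|\omega\|})\omega\big)$, and integrate over $\epsilon\in[0,1]$. For (5.2), do the same with $z\mapsto\Phi(\tau''+z,0,0)$, for $\tau''$ between $\tau$ and $\tau'$.

**Theorem 2.** *Under the hypotheses of Theorem 1, with a smaller $c$ if necessary:*

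*(a) $d_n^{\rm lin}\le C\beta n^{5/4}\log n+e^{-n/2}$.*

*(b) If $\nu$ is symmetric about $a_*$, then $d_n^{\rm lin}\le C\beta^2n\log n+e^{-n/2}$.*

*(c) $d_n^{\rm lin}\ge1-C\,|\Theta_N(L_n)-n|^{-2}\log^2n$.*

*Proof.* Let $Y_0$ be the map $Y$ for the parameters $(\tau,0,0)$, and put
$$\omega=(\theta_{S_0+h}-\theta_{S_0})\circ Y_0.$$
If $\|\omega\|\le1/2$, then $Y_0$ is also the map $Y$ for $(\tau,h,\omega)$. By (3.7), (5.1) and the proof of Theorem 1, $d_n^{\rm lin}$ is then at most the right side of (4.1) plus $C\|\omega\|\log n$.

On a disc of scale $\ell$ we have $h(u_\pm^\epsilon)=O(\beta\ell^5)$. So (3.2) gives $\|\omega\|\le C\beta n^{5/4}$. If this bound exceeds $1/2$, (a) is trivial. Otherwise (a) follows from the previous paragraph.

In the symmetric case $h(u)=-p_6u^6/6+O(\beta^4\ell^8)$ at the roots. The equation for the roots gives $u^3=-x+O(\ell+\beta^2\ell^5)$, and hence
$$u^6=x^2+O(\ell^4+\beta^2\ell^8).$$
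The term $x^2$ cancels in (3.2), so $\|\omega\|\le C(\beta^2n+\beta^4n^2)$. We may assume that $\beta^2n$ is small, and (b) follows because $p_5=0$.

For (c), apply Lemmas 2 and 3 with $2n$ in place of $n$. Both unfolded processes have kernels $\Pi+D$ with $\|D\|_1\le C\log n$. Let $J\subset[-2n,2n]$ be an interval and $K_J$ the restriction of such a kernel to $J$.

The number of points in $J$ has mean $\operatorname{Tr}K_J=|J|+O(\log n)$. Its variance is
$$\operatorname{Tr}(K_J-K_J^2)=\operatorname{Tr}(\Pi_J-\Pi_J^2)+O(\log^2n)=O(\log^2n),$$
since the number variance of the sine process is $O(\log n)$.

The numbers of points in $[0,L_n]$ thus have means $\Theta_N(L_n)+O(\log n)$ and $n+O(\log n)$ in the two processes. Chebyshev's inequality gives (c). ∎

**Corollary.** *Let $N,n\to\infty$, and write $A\ll B$ for $A=o(B)$.*

*(i) Suppose that the sources are separated, that $|\tau|\le\tau_0$, and that $|\int(a-a_*)^{-5}d\nu|$ stays away from zero. Then*
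$$d_n^{\rm lin}\to0\ \text{ if }\ n\ll N^{1/5}(\log N)^{-4/5},\qquad d_n^{\rm lin}\to1\ \text{ if }\ n\gg N^{1/5}(\log N)^{4/5}.$$

*(ii) For the source $\pm1$ with equal multiplicities,*
$$d_n^{\rm lin}\to0\ \text{ if }\ n\ll N^{1/2}/\log N,\qquad d_n^{\rm lin}\to1\ \text{ if }\ n\gg(N\log N)^{1/2}.$$

*Proof.* The limits $0$ follow from (a) and (b). The distance $d_n^{\rm lin}$ is nondecreasing in $n$, so for the limits $1$ we may assume $n=o(N)$. Put $L_n=\ell^3$, so that $\ell\asymp n^{1/4}$.

In case (i), $u_\pm^\epsilon=\ell e^{\pm i\pi/3}(1+O(\ell^{-2}+\beta\ell))$. Then (3.2) gives
$$\Theta_N(L_n)-n=-\frac{\sqrt3}{10\pi}\,p_5\ell^5+O(\beta\ell^3+\beta^2\ell^6).$$
This is of exact order $N^{-1/4}n^{5/4}$.

In case (ii), the equation for $z$ is $\lambda=z^3/(z^2-1)$. With $w=\lambda^{1/3}e^{i\pi/3}$, its root is $z=w-w^3/3+w^5/9+O(w^7)$. For small $\lambda>0$ it follows that
$$\rho_N(\lambda)=\frac{\sqrt3}{2\pi}\Big(\lambda^{1/3}-\frac19\lambda^{5/3}+O(\lambda^{7/3})\Big),\qquad \Theta_N(L_n)-n\sim-\frac{\sqrt3}{48\pi}\frac{\ell^8}N .$$
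The last quantity is of exact order $n^2/N$. In both cases, apply (c). ∎

## VI. RANDOM SOURCES

The quantities (2.2), the variable $x$, the exponent $S_0+h$ and the unfolding make sense for any compactly supported probability measure $\nu$. The relations (2.3) and (2.7) remain valid. We use such a $\nu$ as a deterministic approximation to a random source.

**Theorem 3.** *Let $\nu$ and $a_*$ satisfy (2.1), $|\tau|\le\tau_0$ and $\operatorname{dist}(a_*,\operatorname{supp}\nu)\ge c_0$. Let $H_0$ be random and independent of $V$. Suppose that, with probability at least $1-q$, it has no eigenvalue within $c_0$ of $a_*$ and*
$$\Big|\operatorname{Tr}\frac1{z-H_0}-N\int\frac{d\nu(a)}{z-a}\Big|\le\zeta\qquad\text{for all }|z-a_*|\le c_0/2. \tag{6.1}$$
*Define $d_n$ with the deterministic unfolding of $\nu$. Then, for $n_0\le n\le cN$,*
$$d_n\le C(n/N)^{1/4}\big(\log^5n+\zeta\log n\big)+e^{-n/2}+q,$$
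*where $c$ and $C$ depend only on $\tau_0$ and $c_0$.*

*Proof.* We may assume that $\zeta(n/N)^{1/4}$ is small. Condition on a source in the good event.

In the coordinates $u,x$ defined by $\nu$, the exponent of this source is $S+k$, where $S=S_0+h$. By (6.1), $k(0)=0$ and $|k'|\le\zeta/\sigma$ on $|u|\le c_0\sigma/2$. Thus $k^{(j)}=O(\zeta\sigma^{-j})$ on $|u|\le1$ for $1\le j\le4$.

Since $S'''(u)=-6u+O(\beta u^2)$, the function $(S+k)'''$ has a real zero $u_1=O(\zeta\sigma^{-3})$. The point $a_*+u_1/\sigma$ satisfies (2.1) for $H_0$. The parameters of $H_0$ at this point are
$$(\sigma_1/\sigma)^4=-\tfrac16(S+k)''''(u_1)=1+O(\zeta\sigma^{-4}),$$
$$\tau_1=(\sigma/\sigma_1)^2(S+k)''(u_1)=\tau+O(\zeta\sigma^{-2}).$$
Also $\beta_1\le2\beta$, and the energy variable of $H_0$ is $x_1=(\sigma/\sigma_1)(x-(S+k)'(u_1))$, in which the shift is $O(\zeta/\sigma)$.

The proof of Theorem 1 works unchanged for $|\tau_1|\le\tau_0+1$. It compares the eigenvalues, under the unfolding of $H_0$, with the unfolded Pearcey process of parameter $\tau_1$. By (5.2), replacing $\tau_1$ by $\tau$ costs $C\zeta N^{-1/2}\log n$.

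It remains to change the unfolding. The difference of the two critical values is unaffected by the affine changes of $u$ and $x$. As a function of $x$, the phase $\theta$ of $H_0$ is therefore $\theta_{S+k}$. By (3.2), it differs from $\theta_S$ by $O(\zeta\ell/\sigma)$ on the discs of scale $\ell$.

So the deterministic map $\vartheta_N^{-1}$, expressed in the variable $x_1$, solves (3.3) for $H_0$ with a real $\omega$ of norm at most $C\zeta(n/N)^{1/4}$. Apply (5.1). The errors from (3.7) add up to at most $e^{-n/2}$. Averaging over $H_0$ completes the proof. ∎

For an example, let $H_0$ be a correlated random matrix satisfying Assumptions 2.1–2.5 of [9], with all energies admissible in the sense of that paper. Let $\nu$ be its self-consistent density.

At a fixed distance from $\operatorname{supp}\nu$, Theorems 2.8 and 2.9 of [9] state that there are no eigenvalues and that the left side of (6.1) is $O(N^\epsilon)$. Both hold with probability $1-O(N^{-D})$, for all $\epsilon,D>0$. A union bound over a grid makes the estimate uniform in $z$.

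Hence, if $\nu$ is separated from $a_*$ and satisfies (2.1) with $|\tau|\le\tau_0$, then $d_n\to0$ whenever $n\to\infty$ and $n\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. By rescaling, the GUE component may have any fixed positive size.

## VII. SUMMARY AND OPEN QUESTIONS

For separated sources in the critical regime, the Pearcey process gives the joint law of $o(N/\log^{20}N)$ unfolded levels around a closing gap. Any event about these levels has asymptotically the same probability in the two models. This includes events involving extreme spacings, the maximum of the counting fluctuations, or many scales at once. In the cases of the corollary, the linear scaling fails much earlier, when the two mean counting functions drift apart.

The logarithm in Lemma 2 comes from adding a bounded contribution from each scale between $1$ and $n$. We have not proved that $n=o(N)$ suffices in Theorem 1, nor that the rate in (4.2) is optimal. The proof uses the determinantal structure, and it does not cover a real symmetric $V$.

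## APPENDIX A: PROOF OF LEMMA 1

Average both kernels over the cells of a fine partition that respects their discontinuities. This preserves $0\le\Pi\le1$ and does not increase $\|K-\Pi\|_1$. As the mesh tends to zero the kernels converge uniformly, and so $\mu_K(F)$ converges.

We may therefore assume that
$$\Pi(s,t)=\sum_{j\le r}e_j(s)\overline{e_j(t)},\qquad (K-\Pi)(s,t)=\sum_{k\le q}f_k(s)g_k(t).$$
Here the $e_j$ are orthogonal with $\|e_j\|^2=\lambda_j\le1$, and
$$\sum\|f_k\|^2=\sum\|g_k\|^2=\|K-\Pi\|_1=:T.$$

We realize $K$ as the restriction of a biorthogonal ensemble [18], imitating the dilation used for Hermitian kernels [19]. Define vectors $x_j,y_j\in\mathbb C^q$ by $x_{jk}=\int\bar e_jf_k$ and $y_{jk}=\int g_ke_j$.

Take the disjoint union of two copies of $\Lambda$ and of three finite sets with $r,q,q$ points, the latter with counting measure. With $\delta_j$ denoting basis vectors, define on this space
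$$\phi_j=(e_j,\,0,\,\sqrt{1-\lambda_j}\,\delta_j,\,-y_j,\,y_j),\qquad \psi_j=(\bar e_j,\,0,\,\sqrt{1-\lambda_j}\,\delta_j,\,-x_j,\,-x_j),$$
$$\phi_{r+k}=(f_k,\,f_k,\,0,\,\delta_k,\,0),\qquad \psi_{r+k}=(g_k,\,-g_k,\,0,\,\delta_k,\,0).$$
Direct computation gives $\int\psi_i\phi_j=\delta_{ij}$ for $i,j\le m=r+q$.

The complex density $\frac1{m!}\det[\phi_i(s_j)]\det[\psi_i(s_j)]$ thus has mass one and determinantal correlation functions with kernel $\sum\phi_i(s)\psi_i(t)$. On the first copy of $\Lambda$ this kernel is $K$. So $\mu_K(F)$ is the integral, against this density, of $F$ evaluated on the points in that copy.

By the Cauchy–Schwarz inequality, Andréief's identity and Hadamard's inequality,
$$|\mu_K(F)|\le\prod_i\|\phi_i\|\,\|\psi_i\|\le\exp\Big[\tfrac12\sum_i(\|\phi_i\|^2-1)+\tfrac12\sum_i(\|\psi_i\|^2-1)\Big].$$
Bessel's inequality gives $\sum_i(\|\phi_i\|^2-1)=2\sum_j|y_j|^2+2T\le4T$. The same holds for the $\psi_i$. ∎

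## APPENDIX B: SADDLE POINTS

Besides the discs of Sec. III we use a *central disc* $|x|<x_0$, where $x_0$ is a constant depending on $s_0$. We give it the scale $\ell=1$ and a single index $\alpha=0$, with $f_0=0$. On the other discs $\alpha=\pm$.

**Lemma 6.** *Let $x$ and $y$ lie in discs of scales $\ell$ and $\ell'$. Uniformly on $\mathcal P$,*
$$(x-y)K^R(x,y)=\sum_{\alpha,\alpha'}e^{f_{\alpha'}(y)-f_\alpha(x)}A_{\alpha\alpha'}(x,y),\qquad |A_{\alpha\alpha'}|\le C\,\frac{\max(\ell,\ell')^2}{\ell\ell'}, \tag{B1}$$
*with $A_{\alpha\alpha'}$ analytic on the product of the discs. If the two discs coincide and are not central, then*
$$A_{\alpha\alpha'}(x,x)=\frac{\alpha\,\delta_{\alpha\alpha'}}{2\pi i}+O(\ell^{-4}). \tag{B2}$$

*Proof.* For $\delta\le1/16$, on the truncated contours,
$$\operatorname{Re}(xu-S(u))\le C(1+|x|^{4/3})-\frac{|u|^4}{32},\qquad \operatorname{Re}(S(v)-yv)\le C(1+|y|^{4/3})-\frac{|v|^4}{32}, \tag{B3}$$
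with $C$ independent of $R_0$. Also $|v-u|\ge\sqrt3/2$. In particular $K^R$ is uniformly bounded on bounded sets.

*Removing the pole.* The next identity extends the three-term formula for the kernel in [1]. Apply $\partial_u+\partial_v$ to the integrand of (2.5) and integrate. This gives
$$(x-y)K^R(x,y)=-\frac1{(2\pi i)^2}\iint Q(u,v)\,e^{S(v)-S(u)+xu-yv}\,du\,dv+B(x,y),$$
where
$$Q(u,v)=\frac{S'(v)-S'(u)}{v-u}$$
and $B$ collects the endpoint terms.

The function $B$ is entire. By (B3), $|B|\le e^{C_0n-R^4/32}$ on our discs. There we also have $|f_\alpha|\le C_0n$, and $C_0$ is independent of $R_0$. For large $R_0$ we can absorb $B$ into one of the $A_{\alpha\alpha'}$, changing it by $O(e^{-n})$.

Cauchy's estimate gives $|S''(u)|\le C(1+|u|^2)$ for $|u|<2R$. Hence $Q$ is analytic for $|u|,|v|<2R$, and
$$|Q|\le C\max(\ell,\ell')^2\,(1+|u|/\ell)^2(1+|v|/\ell')^2. \tag{B4}$$
The two contours can now be deformed independently.

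*The contours.* Consider the disc centred at $+\ell^3$. With $u=\ell w$,
$$S(u)-xu=\ell^4[P(w)+P_1(w)],\qquad P(w)=-w^4/4-w,$$
$$|P_1(w)|\le C(\eta+\delta+\ell^{-2})(1+|w|^4).$$
The points $e^{\pm i\pi/3}$ are simple critical points of $P$, at which $\operatorname{Re}P=-3/8$. Rouché's theorem gives the nearby critical points $u_\pm/\ell$.

Move the right branch of $\Sigma$ to the rays $\arg u=\pm\pi/3$, joined to its endpoints by arcs of $|u|=R$. Straighten the left branch into two rays through the origin. With $r=|w|$ we have the following.

- On the right rays, $\operatorname{Re}P=r^4/8-r/2$. Its unique minimum is at the saddle and is nondegenerate.
- On the left rays, $\operatorname{Re}P\ge r^4/8$.
- On the arcs, $\operatorname{Re}P\ge r^4/8-r$, and $r\ge R_0/2$.

Split this contour into $\Sigma_-$, the lower half of the right branch, and $\Sigma_+$, the rest.

When $y$ lies in such a disc, move the $v$-contour to the line $\operatorname{Re}w=1/2$, joined horizontally to its endpoints $\pm iR$. On this line
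$$\frac d{dr}\operatorname{Re}P(\tfrac12+ir)=r(\tfrac34-r^2),$$
so the two saddles are the only maxima and are nondegenerate. On the horizontal parts $\operatorname{Re}P\le-|w|^4/8$. Split the contour at the real axis into an upper part $\Gamma_+$ and a lower part $\Gamma_-$.

*Laplace's method.* Let $q$ be analytic in $|u|<2R$ with $|q(u)|\le(1+|u|/\ell)^2$. Put
$$L_\alpha q=\frac{e^{f_\alpha(x)}}{2\pi i}\int_{\Sigma_\alpha}q\,e^{xu-S}du,\qquad M_\alpha q=\frac{e^{-f_\alpha(x)}}{2\pi i}\int_{\Gamma_\alpha}q\,e^{S-xv}dv .$$
Both are analytic in $x$.

On each contour, outside a fixed small neighbourhood of its saddle, $\operatorname{Re}P+3/8$ has the favourable sign and modulus at least $c(1+|w|^4)$. For small $\eta,\delta$ and large $s_0$, this margin dominates $P_1$. These parts of the contours therefore contribute $O(e^{-c\ell^4})$.

Inside the neighbourhood, move the contour through the perturbed saddle, keeping its ends fixed. Laplace's method at a simple saddle gives, uniformly,
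$$L_\alpha q=c_\alpha q(u_\alpha)+O(\ell^{-5}),\qquad M_\alpha q=c'_\alpha q(u_\alpha)+O(\ell^{-5}), \tag{B5}$$
where
$$c_\alpha,\,c'_\alpha=O(\ell^{-1}),\qquad c_\alpha c'_\alpha=-\frac\alpha{2\pi i\,S''(u_\alpha)} .$$
By continuity, the sign can be read off from $P$. The directions of descent for $(u,v)$ are $(e^{7\pi i/6},e^{2\pi i/3})$ at the upper saddle and $(e^{-\pi i/6},e^{\pi i/3})$ at the lower one.

Discs centred at $-\ell^3$ are treated by the reflection $(u,x)\to(-u,-x)$, which exchanges the labels $\pm$ and preserves (B5). For the central disc we keep the original contours. The functionals $L_0,M_0$ are then bounded by (B3).

*Conclusion.* Apart from the contribution of $B$, we have $A_{\alpha\alpha'}=-L_\alpha M_{\alpha'}Q$, where $L$ is taken at $x$ and $M$ at $y$. The bound in (B1) follows from (B4) and (B5).

For $x=y$ we obtain $A_{\alpha\alpha'}=-c_\alpha c'_{\alpha'}Q(u_\alpha,u_{\alpha'})+O(\ell^{-4})$. Now $Q(u_\alpha,u_\alpha)=S''(u_\alpha)$, while $Q(u_+,u_-)=0$ because $S'(u_\pm)=x$. This gives (B2). ∎

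## APPENDIX C: PROOF OF LEMMA 2

Partition $[-n,n]$ into $I_0=[-s_0,s_0]$ and $O(\log n)$ outer intervals. For each outer interval, let the ratio of the larger to the smaller modulus of its endpoints lie between $1+\eta/100$ and $1+\eta/50$.

An outer interval $I$ with midpoint $t_I$ has scale $\ell=(|t_I|/\kappa)^{1/4}$, and $I_0$ has scale $1$. Thus $|I|\asymp\ell^4$.

Let $D_I$ be the disc of radius $|I|$ about the midpoint of $I$. The restriction of $Y$ to $I$ extends analytically to $D_I$. By (3.4), the extension takes values in a disc of scale $\ell$ and satisfies $|Y'|\asymp1/\ell$. For $I_0$ the extension is affine, and we choose $x_0$ so that it takes values in the central disc.

If $A$ is analytic on $D_I\times D_J$, its Taylor series is a sum of rank-one kernels on $I\times J$. Therefore
$$\|A\|_{1,\,I\times J}\le4\sqrt{|I||J|}\,\sup|A|. \tag{C1}$$
Unimodular factors $e^{i\pi(\alpha s-\alpha't)}$ do not change this norm.

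Where (3.4) holds we have $\operatorname{Re}Y'\ge c|s|^{-1/4}$, and $\operatorname{Re}Y$ has the sign of $\operatorname{Re}s$. Hence, on the outer discs,
$$|Y(s)-Y(t)|\ge c\,|s-t|\,\max(|s|,|t|)^{-1/4}. \tag{C2}$$

We estimate each block $I\times J$. By symmetry of the bounds, we may assume that the scales satisfy $\ell\ge\ell'$.

**Distant blocks.** These are the pairs of outer intervals with $\operatorname{dist}(I,J)>3\max(|I|,|J|)$. They also include the pairs with $J=I_0$ and $\ell$ larger than a suitable constant.

On $D_I\times D_J$ we then have $|s-t|\ge c\ell^4$ and $|Y(s)-Y(t)|\ge c\ell^3$. Use $f_\alpha=\varphi-i\pi\alpha\theta_S$, together with (3.3) and (B1). They show that $\widetilde K$ is a sum of at most four terms, each equal to $e^{i\pi(\alpha s-\alpha't)}$ times an analytic function bounded by
$$C\,\frac\ell{\ell'}\cdot\ell^{-3}\cdot(\ell\ell')^{-1/2}.$$
The bounded factors containing $\omega$ are included in these functions.

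By (C1), the block of $\widetilde K$ has trace norm at most $C(\ell'/\ell)^{1/2}$. In the same way, the block of $\Pi$ has trace norm at most $C(\ell'/\ell)^2$. The scales grow geometrically, so the distant blocks contribute $O(\log n)$ in total.

**Remaining blocks with $J=I_0$.** Their number and their scales are bounded. By (B3) and (C1), each contributes $O(1)$.

**Neighbouring outer blocks.** There are $O(\log n)$ of these. Both $D_I$ and $D_J$ lie in $|s-t_I|<\eta|t_I|/4$.

On the disc of twice that radius, Lemma 6 and (C2) give
$$\widetilde K(s,t)=\sum_{\alpha,\alpha'=\pm}e^{i\pi(\alpha s-\alpha't)}\frac{B_{\alpha\alpha'}(s,t)}{s-t},\qquad B_{\alpha\alpha'}(s,s)=\frac{\alpha\,\delta_{\alpha\alpha'}}{2\pi i}+O(\ell^{-4}),$$
with $B_{\alpha\alpha'}$ analytic and bounded. The quotient $(B_{\alpha\alpha'}(s,t)-B_{\alpha\alpha'}(s,s))/(s-t)$ is analytic and $O(\ell^{-4})$ on $D_I\times D_J$. By (C1) it contributes $O(1)$.

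What remains, for real $s$ and $t$, is
$$\sum_{\alpha'=\pm}r_{\alpha'}(s)\frac{e^{i\pi\alpha'(s-t)}}{s-t},\qquad r_{\alpha'}(s)=\sum_\alpha e^{i\pi(\alpha-\alpha')s}B_{\alpha\alpha'}(s,s)=\frac{\alpha'}{2\pi i}+O(\ell^{-4}).$$
The kernel $\widetilde K$ has no pole at $t=s$, so $r_++r_-=0$ exactly. The remaining kernel is therefore
$$2\pi i\,r_+(s)\,\Pi(s,t).$$
It differs from $\Pi$ by $\Pi$ multiplied by a function of $s$ of size $O(\ell^{-4})$.

On $\mathbb R$ the sine kernel is a projection with unit diagonal, so $\|1_I\Pi1_J\|_1\le\sqrt{|I||J|}\le C\ell^4$. Each neighbouring block of $\widetilde K-\Pi$ thus has trace norm $O(1)$. Adding the three types of blocks proves the lemma. ∎

## APPENDIX D: PROOF OF LEMMA 3

For real $b$ and $u=re^{i\chi}$,
$$\frac\partial{\partial r}\operatorname{Re}g_b(u)=-\,b^4r^3\,\frac{\cos4\chi-br\cos3\chi}{|1-bu|^2}.$$
On the rays of $\Sigma$ we have $\cos3\chi=0$ and $\cos4\chi=-1/2$. On the imaginary axis we have $\cos3\chi=0$ and $\cos4\chi=1$.

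Sum over the terms of (3.6) and use $|1-b_ju|\le1+r/R$. For $r\ge R$ this gives
$$\pm\operatorname{Re}\Big(S(u)-\frac{\tau u^2}2\Big)\ge\int_0^r\frac{t^3\,dt}{2(1+t/R)^2}\ge\frac{R^2r^2}{32}, \tag{D1}$$
with the upper sign on $\Sigma$ and the lower sign on $i\mathbb R$.

*Positivity.* Replace the term $-\gamma u^4/4$ by adding to the list of $b_j$ the numbers $\pm(\gamma/2m)^{1/4}$, each $m$ times. Add also $m$ copies of $-(\sum b_j^3/m)^{1/3}$, and discard zeros.

For large $m$ the new list is admissible and its cubes sum to zero. Its squares sum to at least $36R^2>|\tau|$. By (R), the resulting exponent $S_m$ belongs to a matrix model.

As $m\to\infty$, $e^{S_m}\to e^S$ locally uniformly, and (D1) holds uniformly in $m$. Hence $K_{S_m}\to K_S$ locally uniformly. By Hadamard's inequality we may pass to the limit in (3.1). So $\mu_{K_S}$ is a probability measure on configurations in each bounded interval. These measures are consistent and define $X_S$.

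*Truncation.* By (3.4), there is a constant $C_0$, independent of $R_0$, such that $|Y|\le C_0n^{3/4}$ and $|\varphi(Y)|\le C_0n$ on $[-n,n]$.

Let $x,y$ be complex with $|x|,|y|\le2C_0n^{3/4}$. For large $R_0$, (D1) bounds the exponential factors on the discarded parts of the contours by $e^{-R^2r^2/64}$. With (B3) on the other parts, we get
$$|K_S(x,y)-K^R(x,y)|\le e^{C_1n-R^4/64},$$
where $C_1$ is independent of $R_0$.

Expand this difference in powers of $x$ and $y$, as for (C1), and substitute $x=Y(s)$, $y=Y(t)$. After including the other factors of (3.5), the trace norm is at most $e^{C_2n-R^4/64}$, with $C_2$ independent of $R_0$. Since $R^4=R_0^4n$, this is at most $e^{-n}$ for large $R_0$. ∎
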